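\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\title{A Short Proof of H\"older Continuity in Policy Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In continuous control, a small change of policy can have a disproportionate effect on the discounted cost. Wang, Herbert and Gao quantified this effect: if trajectories separate at an exponential rate $\lambda>-\log\gamma$, where $\gamma$ is the discount factor, then the objective is H\"older continuous in the policy parameter with exponent $-\log\gamma/\lambda$. Their proof goes through the regularity of the value function, the regularity of the $Q$-function, and the performance difference lemma. We give a direct proof consisting of one triangle inequality and one integral. It uses none of these three results, and it attains the same exponent with an explicit constant. A one-dimensional example shows that the exponent is optimal, and that the separation bound cannot be assumed at the initial state alone.
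\end{abstract}

\section{Introduction}

Policy gradient methods treat reinforcement learning (RL) as the minimization of an objective $J(\theta)$ over policy parameters. When the closed-loop system is chaotic, this objective can be much rougher than the dynamics, the cost and the policy that define it. The main theorem of Wang, Herbert and Gao \cite[Theorem 4.2]{fractal} says how rough it can be: if the maximal Lyapunov exponent $\lambda$ at $\theta$ exceeds $-\log\gamma$, then $J$ is H\"older continuous at $\theta$ with exponent $\alpha=-\log\gamma/\lambda$.

The proof in \cite{fractal} has three stages. The first shows that the value function is H\"older in the state, by cutting its series at a tuned time and estimating the two pieces separately. The second transfers this regularity to the $Q$-function. The third derives a performance difference identity and sums a second discounted series. Later work offers other ways to carry out these stages \cite{harder,maran}, but the arguments we know that reach the exponent $\alpha$ for $J$ all begin with the regularity of the value function.

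We compare the two policies before any discounting takes place. Let $d_t$ be the largest difference between the costs they pay at time $t$ from a common initial state, and let $\varepsilon$ be the distance between their parameters. A triangle inequality gives $d_t=\mathcal{O}(\varepsilon e^{\lambda t})$. By the time $d_t$ exceeds a level $u$, the discount has therefore fallen to $\mathcal{O}((\varepsilon/u)^\alpha)$, and integrating over $u$ proves the theorem. The argument needs no auxiliary lemma and no separate estimates for the head and tail of a series. The hypothesis $\lambda>-\log\gamma$ appears as the convergence of $\int_0^1u^{-\alpha}\,du$.

Section~\ref{sec:related} discusses earlier proofs and the origin of our tools, and Section~\ref{sec:prelim} fixes notation. The complete proof is in Section~\ref{sec:J}. Section~\ref{sec:tight} examines the exponent and the separation assumption, and Section~\ref{sec:stoch} extends the bound to stochastic perturbations of the policy.

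\section{Related work}\label{sec:related}

\noindent{\bf Regularity of value functions.} H\"older continuity of discounted value functions in the state is classical in continuous time \cite{bardi} and is also known in discrete time \cite{bernstein}. Harder and Peitz \cite{harder} obtain an explicit modulus of continuity by passing to continuous time and optimizing the point at which the time integral is cut. The scalar estimate in the second half of our proof corresponds to their Corollary~3 and has the same constant; only the derivation differs. Another approach propagates a H\"older seminorm through value iteration, as in the recent papers \cite{chen,blanchet}. For a deterministic $\ell$-Lipschitz system, the seminorm estimate with exponent $\beta$ contracts only when $\gamma\ell^\beta<1$, so it misses the endpoint that the theorem asserts.

\medskip
\noindent{\bf Dependence on the policy.} Maran, Metelli and Restelli \cite{maran} combine H\"older continuity of the $Q$-function with the performance difference lemma of Kakade and Langford \cite{kakade}. Their regularity theorem covers the exponents strictly below a critical value determined by one-step Lipschitz constants. The result of \cite{fractal}, restated in \cite{mollification}, reaches the endpoint and uses the Lyapunov exponent. Pfrommer, Simchowitz and Jadbabaie \cite{pfrommer} relate the regularity of value and $Q$-functions to incremental stability of trajectories.

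\medskip
\noindent{\bf Error propagation and level sets.} Comparing two systems step by step is the idea behind simulation lemmas \cite{kearns,asadi,timor}. The Lipschitz versions in \cite{asadi,timor} multiply the error by a one-step constant $\ell$ at each step, and their value bounds assume $\gamma\ell<1$. Since $\log\ell$ may exceed $\lambda$, that recursion does not give the exponent needed here. We instead carry each local error along the unperturbed dynamics, a device known in numerical analysis as Lady Windermere's fan \cite{hairer}. Our final integral is the layer cake formula \cite{lieb}, used as in Kolmogorov's passage from a weak-type bound to an integral bound \cite{duo}. Both tools are standard. Our contribution is to observe that together they replace all three stages of the original proof.

\section{Preliminaries}\label{sec:prelim}

\subsection{Deterministic Markov Decision Processes}

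We use the setting of \cite{fractal} and keep its labels for the assumptions. The state space $\mathcal{S}\subset\mathbb{R}^n$ and the action space $\mathcal{A}\subset\mathbb{R}^m$ are compact. The state evolves by $s_{t+1}=f(s_t,a_t)$, and each step costs $c(s_t,a_t)$, where:
\begin{itemize}[leftmargin=*]
\item (A.1) $f:\mathbb{R}^n\times\mathbb{R}^m\to\mathbb{R}^n$ is locally Lipschitz;
\item (A.2) $c:\mathbb{R}^n\times\mathbb{R}^m\to[0,\infty)$ is locally Lipschitz;
\item (A.3) $f(\mathcal{S}\times\mathcal{A})\subset\mathcal{S}$.
\end{itemize}
Each $\theta\in\mathbb{R}^p$ determines a deterministic policy $\pi_\theta$, which assigns an action in $\mathcal{A}$ to every state in $\mathcal{S}$. Write $F_\theta(s)=f(s,\pi_\theta(s))$ for the closed-loop map and $F_\theta^t$ for its $t$-th iterate. The cost paid at time $t$, starting from $s$, is denoted by $c_t^\theta(s)$:
\[
c_0^\theta(s)=c(s,\pi_\theta(s)),\qquad c_t^\theta(s)=c_0^\theta(F_\theta^t(s)).
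\]
Given $\gamma\in(0,1)$ and an initial state $s_0\in\mathcal{S}$, the value function and the objective are
\[
V^{\pi_\theta}(s)=\sum_{t=0}^\infty\gamma^t c_t^\theta(s),\qquad J(\theta)=V^{\pi_\theta}(s_0).
\]

\subsection{Lyapunov and H\"older Exponents}

\begin{definition}
(Maximal Lyapunov exponent) The maximal Lyapunov exponent of $F_\theta$ at $s_0$ is
\[
\lambda(\theta)=\limsup_{t\to\infty}\ \limsup_{y\to s_0}\ \frac1t\log\frac{\|F_\theta^t(y)-F_\theta^t(s_0)\|}{\|y-s_0\|}.
\]
\end{definition}

\begin{definition}
(H\"older continuity) A real function $g$ is $\alpha$-H\"older continuous at $x$ if $|g(y)-g(x)|=\mathcal{O}(\|y-x\|^\alpha)$ as $y\to x$.
\end{definition}

\section{H\"older Continuity in the Policy Space}\label{sec:main}

Throughout this section $\theta$ is fixed and $\lambda=\lambda(\theta)$. The remaining assumptions are:
\begin{itemize}[leftmargin=*]
\item (A.4) for some $K>0$, we have $\|F_\theta^t(x)-F_\theta^t(y)\|\le Ke^{\lambda t}\|x-y\|$ for all $t\ge0$ and $x,y\in\mathcal{S}$;
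\item (A.5) the map $(\theta',s)\mapsto\pi_{\theta'}(s)$ is locally Lipschitz.
\end{itemize}
Assumption (A.4) concerns the single parameter $\theta$ and says nothing about its neighbors. In \cite{fractal} it is written for two initial states $s_0,s_0'$ with no explicit quantifier on $s_0$, and the proof there uses it with one constant as the initial state varies. We have made that quantifier explicit. Section~\ref{sec:tight} shows that the theorem is false if $x$ is held at $s_0$, and that we need no pairs of states beyond those used in \cite{fractal}.

\subsection{H\"older Exponent of $J(\cdot)$}\label{sec:J}

By (A.1), (A.2) and (A.5), the maps $(\theta',s)\mapsto F_{\theta'}(s)$ and $(\theta',s)\mapsto c_0^{\theta'}(s)$ are Lipschitz on the compact set $\{\|\theta'-\theta\|\le1\}\times\mathcal{S}$. Let $L>0$ be a Lipschitz constant for both, and let $M>0$ be an upper bound for the second.

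\begin{theorem}\label{thm:main}
(Wang, Herbert and Gao \cite[Theorem 4.2]{fractal}) Assume (A.1)--(A.5) and $\lambda>-\log\gamma$, and put $\alpha=-\log\gamma/\lambda\in(0,1)$. Then $J$ is $\alpha$-H\"older continuous at $\theta$. Explicitly, whenever $\|\theta'-\theta\|\le1$,
\[
|J(\theta')-J(\theta)|\le\frac{M^{1-\alpha}B^\alpha}{(1-\alpha)(1-\gamma)}\,\|\theta'-\theta\|^\alpha,
\qquad\text{where } B=L+\frac{L^2K}{e^\lambda-1}.
\]
\end{theorem}

\begin{proof}
Let $\varepsilon=\|\theta'-\theta\|$ and $d_t=\sup_{s\in\mathcal{S}}|c_t^{\theta'}(s)-c_t^\theta(s)|$, so that $d_t\le M$ and $d_0\le L\varepsilon$. The two successors $x=F_\theta(s)$ and $x'=F_{\theta'}(s)$ of any state $s$ lie in $\mathcal{S}$ and are at most $L\varepsilon$ apart. Since $c_t^\theta$ is $LKe^{\lambda t}$-Lipschitz by (A.4),
\begin{equation}\label{eq:step}
|c_{t+1}^{\theta'}(s)-c_{t+1}^\theta(s)|
\le|c_t^{\theta'}(x')-c_t^\theta(x')|+|c_t^\theta(x')-c_t^\theta(x)|
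\le d_t+L^2K\varepsilon e^{\lambda t}.
\end{equation}
Thus $d_{t+1}\le d_t+L^2K\varepsilon e^{\lambda t}$, and summing gives $d_t\le B\varepsilon e^{\lambda t}$.

Consequently, $d_t>u>0$ forces $\gamma^t=(e^{-\lambda t})^\alpha\le(B\varepsilon/u)^\alpha$. The sum of $\gamma^t$ over all such $t$ is at most its first term divided by $1-\gamma$. Writing $d_t=\int_0^M\mathbf{1}\{d_t>u\}\,du$ and summing these non-negative integrands, we get
\begin{equation}\label{eq:layer}
|J(\theta')-J(\theta)|\le\sum_{t=0}^\infty\gamma^td_t
=\int_0^M\sum_{t:\,d_t>u}\gamma^t\,du
\le\int_0^M\frac{(B\varepsilon/u)^\alpha}{1-\gamma}\,du
=\frac{M^{1-\alpha}(B\varepsilon)^\alpha}{(1-\alpha)(1-\gamma)},
\end{equation}
as claimed.
\end{proof}

\begin{remark}
The companion result on the value function \cite[Theorem 4.1]{fractal} was not used above, but the same integral proves it. For $x,y\in\mathcal{S}$, the numbers $|c_t^\theta(x)-c_t^\theta(y)|$ are at most $M$ and at most $LK\|x-y\|e^{\lambda t}$. Using them in place of $d_t$ in \eqref{eq:layer} gives
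\[
|V^{\pi_\theta}(x)-V^{\pi_\theta}(y)|\le\frac{M^{1-\alpha}(LK)^\alpha}{(1-\alpha)(1-\gamma)}\,\|x-y\|^\alpha .
\]
\end{remark}

\subsection{Tightness and the Role of (A.4)}\label{sec:tight}

The next example shows that the exponent cannot be raised, and that (A.4) cannot be confined to the initial state. It modifies the clipped linear system of \cite[Example 4.1]{fractal} and \cite{maran} so that the two sides of the origin expand at different rates.

\begin{example}\label{ex:tent}
Let $\mathcal{S}=[-1,1]$, $\mathcal{A}=[0,1]$, $\gamma\in(\frac12,1)$, and
\[
f(s,a)=\max\{-1,\min\{4s-a,\,2s,\,2-2s\}\},\quad c(s,a)=\max\{0,-s\},\quad \pi_\theta(s)=\min\{|\theta|,1\}.
\]
Assumptions (A.1)--(A.3) and (A.5) hold. Take $\theta=0$ and $s_0\in\{0,\frac12\}$. The map $F_0$ equals $\max\{-1,4s\}$ on $[-1,0]$. On $[0,1]$ it is the tent map, which preserves that interval, so $J(0)=0$.

Now let $\theta'=\varepsilon=4^{-k}$ with $k\ge1$. Under $F_\varepsilon$ we have $\frac12\mapsto1\mapsto0\mapsto-\varepsilon$. Since $F_\varepsilon(s)\le\max\{-1,4s\}$ for $s\le0$, the state is $-1$ after $k$ more steps. For either choice of $s_0$, therefore,
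\begin{equation}\label{eq:lower}
J(\varepsilon)-J(0)\ge\gamma^{k+3}=\gamma^3\varepsilon^{\beta},\qquad \beta=\frac{-\log\gamma}{\log4}.
\end{equation}
\begin{itemize}[leftmargin=*]
\item Let $s_0=0$. The map $F_0$ is $4$-Lipschitz and multiplies small negative states by $4$. Hence $\lambda=\log4$, and (A.4) holds with $K=1$. Theorem~\ref{thm:main} gives the exponent $\beta$, which is optimal by \eqref{eq:lower}.
\item Let $s_0=\frac12$. For each $t$ we have $|F_0^t(y)-F_0^t(s_0)|=2^t|y-s_0|$ when $y$ is close enough to $s_0$, so $\lambda=\log2>-\log\gamma$. The inequality in (A.4) holds for $x=s_0$ and every $y\in\mathcal{S}$ with $K=4$. For $y\ge0$ this follows because the tent map is $2$-Lipschitz, and for $y<0$ because $4|y-s_0|>2=\operatorname{diam}\mathcal{S}$. Yet by \eqref{eq:lower}, $J$ is not H\"older continuous at $0$ with exponent $-\log\gamma/\lambda=2\beta$.
\end{itemize}
\end{example}

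\begin{remark}
Our proof uses (A.4) only where the original proof does. The supremum defining $d_t$ may be taken over the perturbed trajectory $\{F_{\theta'}^j(s_0):j\ge0\}$, because this set contains $s_0$ and is mapped into itself by $F_{\theta'}$. Then \eqref{eq:step} invokes (A.4) only for the pairs $(F_\theta(s),F_{\theta'}(s))$ with $s$ on that trajectory. These are the pairs at which \cite[Appendix B.3]{fractal} needs its estimate for $V^{\pi_\theta}$. The two states in each pair are at most $L\varepsilon$ apart, so for H\"older continuity at $\theta$ it is also enough to assume (A.4) for nearby states.
\end{remark}

\subsection{Stochastic Policies}\label{sec:stoch}

Inequality \eqref{eq:step} evaluates both $c_t^{\theta'}$ and $c_t^\theta$ at the same state $x'$, so it needs no continuity of the perturbed policy in the state. The perturbed policy may even be random. Enlarge $L$ and $M$, and with them $B$, so that $f$ and $c$ are $L$-Lipschitz and $c\le M$ on $\mathcal{S}\times\mathcal{A}$.

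\begin{proposition}\label{prop:stoch}
Under the assumptions of Theorem~\ref{thm:main}, let $\mu(\cdot|s)$ be any Markov kernel from $\mathcal{S}$ to $\mathcal{A}$, let $V^\mu$ be its expected discounted cost, and put $\varepsilon=\sup_{s\in\mathcal{S}}\mathbb{E}_{a\sim\mu(\cdot|s)}\|a-\pi_\theta(s)\|$. Then
\[
|V^\mu(s_0)-J(\theta)|\le\frac{M^{1-\alpha}(B\varepsilon)^\alpha}{(1-\alpha)(1-\gamma)}.
\]
\end{proposition}

Appendix~\ref{app:stoch} records the one change to the proof. The exponent matches the lower bound for uniform action noise in \cite[Example 4.3]{fractal}. Related bounds in terms of the Wasserstein distance between policies appear in \cite{maran}.

\section{Conclusion}

The H\"older exponent of the policy optimization objective can be derived from the per-step costs alone. Their difference grows at most like $\varepsilon e^{\lambda t}$, so the times at which it exceeds $u$ have total discounted weight $\mathcal{O}((\varepsilon/u)^\alpha)$. One integration then gives the theorem of \cite{fractal} with its optimal exponent. The same integral handles the value function and stochastic perturbations of the policy.

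\appendix

\section{Proof of Proposition~\ref{prop:stoch}}\label{app:stoch}

\begin{proof}
Let $c_t^\mu(s)$ be the expected cost at time $t$ under $\mu$, starting from $s$, and let $d_t=\sup_{s\in\mathcal{S}}|c_t^\mu(s)-c_t^\theta(s)|$. Again $d_t\le M$ and $d_0\le L\varepsilon$. Given $s$, put $x=F_\theta(s)$ and $x'=f(s,a)$ with $a\sim\mu(\cdot|s)$. Then $\mathbb{E}\|x'-x\|\le L\varepsilon$, and $c_{t+1}^\mu(s)=\mathbb{E}\,c_t^\mu(x')$ by the Markov property. Hence
\[
|c_{t+1}^\mu(s)-c_{t+1}^\theta(s)|
\le\mathbb{E}|c_t^\mu(x')-c_t^\theta(x')|+\mathbb{E}|c_t^\theta(x')-c_t^\theta(x)|
\le d_t+L^2K\varepsilon e^{\lambda t}.
\]
It follows that $d_t\le B\varepsilon e^{\lambda t}$. Since $|V^\mu(s_0)-J(\theta)|\le\sum_t\gamma^td_t$, the computation \eqref{eq:layer} completes the proof.
\end{proof}

\end{document}
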